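# Linear rankings and the two-sample problem: detection is as hard as learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A homogeneity test can be built by maximizing the AUC on one half of the data and applying the Mann-Whitney Wilcoxon test to the other half. With linear scoring functions on $\mathbb R^d$ and an optimal AUC of $1/2+\varepsilon$, learning theory guarantees success with $O(d/\varepsilon^2)$ observations, whereas Gaussian populations can be told apart with $O(\sqrt d/\varepsilon^2)$. We show that this advantage of testing over learning disappears without distributional assumptions. Every test needs $\Omega(d/(\varepsilon^2\log d))$ observations, even when the optimal ranking is exactly linear and both the pooled distribution and the optimal ROC curve are known. The AUC-based test is therefore minimax optimal up to one logarithmic factor. We obtain a lower bound for every optimal ROC curve, and a version for binary features. When the squared Hellinger distance is of order $\Delta\le(\log d)^{-3}$, the minimax sample size is determined up to constants: it is $d\log(1/\Delta)/\Delta$. The proofs encode unpredictable random paths as linear rankings.

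## 1 Introduction

Deciding whether two multivariate samples come from the same population is a routine task in clinical research, genomics and the validation of simulators. Clémençon, Depecker and Vayatis [10] proposed to solve it by *bipartite ranking*. A scoring function is fitted by empirical AUC maximization, and a univariate rank test is applied to the scores of held-out data. They proved consistency and left open the efficiency of this test relative to competitors such as kernel tests [14]. Finite-sample guarantees were later given in [11]. For linear scores in $d$ features, the best of which has AUC $1/2+\varepsilon$, uniform convergence shows that $O(d/\varepsilon^2)$ observations suffice.

There is a familiar reason to expect that far fewer are needed. A difference between two Gaussian means is detected with $O(\sqrt d/\varepsilon^2)$ observations [3, 17], long before its direction can be estimated. Tests based on sample splitting also achieve such rates [13, 18]. Under isotropic Gaussian designs, about $\sqrt d$ examples are enough to test linear separability [4] and, in the logistic model, to estimate the best classification error [19]. Rank methods, however, are meant for situations where nothing is assumed about the shape of the data. The natural question is whether detection remains easier than learning when one assumes only that *the optimal ranking is linear*.

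Earlier lower bounds do not settle this. Bounds of order $d$ or $d/\log d$ are known for noiseless responses and an unknown design distribution [6, 19], see also [9]. They do not give the coefficient of $\varepsilon^{-2}$, which governs the detection of small deviations, and the two regimes can differ. For unions of $k$ intervals, the two-sample complexity is of order $k^{4/5}\varepsilon^{-6/5}+\sqrt k\,\varepsilon^{-2}$ [12], so the square root returns as $\varepsilon\to0$. For a known reference distribution and a general class of distinguishers, the bounds of [7] leave a quadratic gap.

This paper answers the question in the negative. Let $\Delta$ denote the triangular discrimination between the populations, which is equivalent to their squared Hellinger distance. We prove that, *for every optimal ROC curve*, the minimax sample size is $d/\Delta$ up to logarithmic factors. We also find the exact order of the worst case over curves. To our knowledge, no lower bound exceeding $\sqrt d/\varepsilon^2$ as $\varepsilon\to0$ was previously available in this model.

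The paper is organized as follows. Section 2 sets out the model. Section 3 connects it with unpredictable paths and states the lower bounds. Section 4 describes rank-based tests that match them, and Section 5 gives examples. All proofs are in the Appendix.

## 2 The two-sample problem for linear rankings

Throughout, $c$, $C$ and $d_0$ are positive absolute constants, and tests may be randomized.

**Probabilistic setup.** We observe independent i.i.d. samples $X_1^+,\dots,X_n^+$ from $G$ and $X_1^-,\dots,X_m^-$ from $H$, two distributions on $\mathbb R^d$. We set $N=n+m$ and test $\mathcal H_0:G=H$. With the *pooled distribution* $F=(G+H)/2$, we can write
$$G=(1+\eta)F,\qquad H=(1-\eta)F,\qquad |\eta|\le1,\qquad \int\eta\,dF=0 .$$
The likelihood ratio is an increasing function of $\eta$. For a scoring function $s$, let $\mathrm{AUC}(s)=\mathbb P\{s(X^+)>s(X^-)\}+\frac12\mathbb P\{s(X^+)=s(X^-)\}$. Expanding $G\otimes H$ and using antisymmetry gives
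$$\mathrm{AUC}(s)-\tfrac12=\int\eta\,g_s\,dF,\qquad g_s(x)=\int\operatorname{sign}\big(s(x)-s(x')\big)\,F(dx'). \tag{1}$$

**Measuring the signal.** It is convenient to parametrize optimal ROC curves as follows.

**Definition 1** (Profile) *A profile is a nondecreasing function $\psi:(0,1)\to[-1,1]$ with integral zero that is not identically zero. The pair $(G,H)$ has profile $\psi$ if $\eta(X)$, with $X\sim F$, is distributed as $\psi(U)$, with $U$ uniform on $(0,1)$.*

By the Neyman-Pearson lemma, the optimal ROC curve of such a pair is
$$u\mapsto\Big(\int_u^1(1-\psi),\ \int_u^1(1+\psi)\Big).$$
Fixing the profile thus amounts to fixing this curve. We use two summaries:
$$\varepsilon(\psi)=\mathrm{AUC}^*-\tfrac12=\int_0^1(2u-1)\psi(u)\,du,\qquad \Delta(\psi)=\int_0^1\psi(u)^2\,du .$$
One always has $3\varepsilon^2\le\Delta$ and $\Delta\le\int(\sqrt{dG}-\sqrt{dH})^2\le2\Delta$.

**The model.** Let $\mathcal M_d(\psi)$ be the set of pairs on $\mathbb R^d$ with profile $\psi$ such that
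$$\eta(x)=T(\langle w,x\rangle)\quad\text{for some }w\in\mathbb R^d\text{ and some nondecreasing }T .$$
For these pairs a linear score attains the whole optimal ROC curve, so restricting to linear scores causes no bias.

For a set $\mathcal P$ of alternatives, $n^*(\mathcal P)$ is the least $n$ for which some test, with $m=n$, has level $0.05$ under $\mathcal H_0$ and power at least $0.95$ throughout $\mathcal P$.

**Heuristics.** Suppose that an observation consists of a position $t\in\{1,\dots,M\}$ and of $O(M)$ independent random signs $b_l$. Let
$$\eta=\delta\,\sigma_{\ell(t)}\,b_{\ell(t)},$$
where the signs $\sigma_l$ and the injective map $\ell$ are unknown. If $\ell$ were known, a chi-square test would succeed with $\sqrt M/\delta^2$ observations. When it is hidden, the statistician does not know which sign to read at position $t$, and must find a faint trail in a two-dimensional array.

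Such a signal can be linear in $O(M)$ features. Indeed, for large $\Lambda$, the sign of
$$\sum_l\big(\sigma_le^{\Lambda a_l}\big)\big(b_le^{\Lambda lt}\big)$$
is that of the term maximizing $a_l+lt$. Any increasing path $\ell$ arises in this way. It remains to choose a random increasing path that is hard to predict at every scale.

## 3 Connections with unpredictable paths

We start from the second moment method [17]. Let $\theta$ be a random parameter, and let $\eta_\theta$ be functions with $|\eta_\theta|\le1$, $\int\eta_\theta\,dF=0$ and $\int\eta_\theta^2\,dF=\Delta$. For an independent copy $\theta'$, set
$$\rho=\int\eta_\theta\eta_{\theta'}\,dF,\qquad \Phi(z)=\mathbb E\,e^{z\rho/\Delta}.$$
Multiplying all the $\eta_\theta$ by $\delta\in(0,1]$ leaves $\Phi$ unchanged.

**Proposition 1** *The function $\Phi$ is nondecreasing on $[0,\infty)$. Suppose that the samples are drawn from $(1\pm\eta_\theta)F$ and that $N\Delta\le z$. Then, on average over $\theta$:*

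1. *the power of any test exceeds its rejection probability at $(F,F)$ by at most $\frac12\sqrt{\Phi(z)-1}$;*
2. *any scoring function $\hat s$ computed from the samples satisfies $\mathbb E\,\mathrm{AUC}(\hat s)\le\frac12+\sqrt{\Delta(\Phi(2z)-1)/z}$.*

Unpredictable paths were introduced by Benjamini, Pemantle and Peres [5]. Häggström and Mossel [15] constructed them by summing independent perturbations over scales, and they were applied to detection problems in [2, 8]. We adapt that idea to gradients of random convex functions in $D$ dimensions. Convexity lets us select a dominant term as above, a standard device in tropical geometry [22].

**Proposition 2** (Unpredictable assignments) *For every integer $D\ge1$ there is an integer $A=A(D)\ge1$ with the following property. Let $J\ge1$, $M=2^J$, $\mathcal T=\{0,\dots,M-1\}^D$ and $\mathcal L=\{-AM,\dots,AM\}^D$. There are a random injection $\ell:\mathcal T\to\mathcal L$ and random real numbers $(a_l)_{l\in\ell(\mathcal T)}$ such that:*

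1. *for all $t\in\mathcal T$ and $l\in\ell(\mathcal T)\setminus\{\ell(t)\}$,*
$$a_{\ell(t)}+\langle\ell(t),t\rangle\ \ge\ a_l+\langle l,t\rangle+1; \tag{2}$$
2. *for every fixed map $\ell':\mathcal T\to\mathcal L$, the number of contacts $Z=\#\{t:\ell(t)=\ell'(t)\}$ satisfies*
$$\mathbb E(1+x)^Z\le1+2x\qquad\text{for }0\le x\le \frac1{AJ^{D+1}} . \tag{3}$$

We can now state the main result. For $b\in(0,1]$, let $\psi_b$ be the profile equal to $1$ on $(1/(1+b),1)$ and to $-b$ elsewhere. It describes a rare subpopulation present in only one sample, and $\Delta(\psi_b)=b$.

**Theorem 1** (Detection is as hard as learning) *Let $d\ge d_0$ and let $\psi$ be any profile. There is a distribution $F$ with a positive density on $\mathbb R^d$ for which the following holds. Let $\delta\in(0,1]$ and $\Delta=\Delta(\delta\psi)$, and let $\mathcal P$ be the set of pairs in $\mathcal M_d(\delta\psi)$ with pooled distribution $F$. Suppose that*
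$$N\le\frac{c\,d}{\Delta\log d}. \tag{4}$$

1. *Any test that rejects with probability at most $\alpha$ at $(F,F)$ has power at most $\alpha+1/\log d$ at some pair in $\mathcal P$.*
2. *Any ranking algorithm has $\mathbb E\,\mathrm{AUC}(\hat s)\le\frac12+\sqrt{\Delta/d}$ at some pair in $\mathcal P$.*

*If $\psi=\psi_b$ with $b\le(\log d)^{-3}$, assertion 1 also holds with (4) replaced by $N\le c\,d\log(1/b)/\Delta$.*

**Remark 1** (What the statistician knows.) The test may depend on $F$, $\psi$ and $\delta$, so the direction $w$ is the only unknown. In particular, unlimited unlabeled data do not help. Since $F$ does not depend on $\delta$, the bound persists for local alternatives $\delta\to0$ around a single null distribution.

The distribution $F$ of Theorem 1 has coordinates of very different magnitudes. The next result shows that this is not the cause of the phenomenon.

**Theorem 2** (Binary features) *For every $\gamma\in(0,1)$ and all $d\ge d_1(\gamma)$, there is a distribution $F$ on $\{0,1\}^d$ for which the following holds. Let $\delta\in(0,1]$ and $N\le d^{1-\gamma}/\delta^2$. Any test that rejects with probability at most $\alpha$ at $(F,F)$ has power at most $\alpha+1/\log d$ at some pair*
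$$G=(1+\delta\operatorname{sign}\langle w,\cdot\rangle)F,\qquad H=(1-\delta\operatorname{sign}\langle w,\cdot\rangle)F,$$
*where $\operatorname{sign}\langle w,X\rangle$ is uniform on $\{-1,1\}$ under $F$. Such a pair has $\mathrm{AUC}^*=(1+\delta)/2$.*

## 4 Rank-based tests at the detection boundary

Assume that $m=n$. The first procedure is that of [10], with linear scores.

---

SCORE-BASED WILCOXON TEST

1. **Ranking.** On $\lfloor n/2\rfloor$ points from each sample, find a linear score $\hat s$ with maximal empirical AUC.
2. **Test.** Apply the one-sided Wilcoxon test at level $\alpha$ to the scores of $\lfloor n/2\rfloor$ further points from each sample, breaking ties at random.

---

When the signal is concentrated at the ends of the ranking, $\varepsilon^2$ can be much smaller than $\Delta$. The second procedure handles this case by adapting to the shape of the ROC curve. It is defined for $n\ge2(d+1)$.

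---

DYADIC RANK TEST

1. **Pooling.** Draw independent uniform signs $Y_1,\dots,Y_n$. Let $X_i$ be $X_i^+$ or $X_i^-$ according to $Y_i$, and append to it an independent uniform coordinate.
2. **Ranking.** Let $K=\lfloor\log_2n\rfloor+1$ and $I_k=\{2^k,\dots,2^{k+1}-1\}\cap[1,n]$ for $0\le k<K$. For each $w\in\mathbb R^{d+1}$ that produces no ties, let $R_i(w)$ be the rank of $\langle w,X_i\rangle$ in decreasing order, and set
$$Q(w)=\sum_{k=0}^{K-1}\frac1{|I_k|}\Big(\sum_{i:\,R_i(w)\in I_k}Y_i\Big)^2 .$$
3. **Test.** Reject when $\max_wQ(w)>2K+8(d+1)\log(enK/d)+4\log(1/\alpha)$.

---

Neither test uses $F$ or $\psi$, and neither critical value depends on the data.

**Theorem 3** *Both tests have level $\alpha$. Let $d\ge3$, $\alpha=0.05$ and $(G,H)\in\mathcal M_d(\psi)$.*

1. *The score-based Wilcoxon test has power at least $0.95$ if $n\ge Cd/\varepsilon(\psi)^2$.*
2. *The dyadic rank test has power at least $0.95$ if $n\ge C\,(d/\Delta)\log(e\Delta^{-1}\log d)$, where $\Delta=\Delta(\psi)$.*

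The first assertion is a standard consequence of uniform convergence, in the spirit of [1, 11], and is included for completeness. Theorems 1 and 3 together locate the detection boundary.

**Corollary 1** (Minimax sample sizes) *Let $d\ge d_0$.*

1. *For $0<\varepsilon\le1/2$, let $\mathcal P$ be the union of the $\mathcal M_d(\psi)$ with $\varepsilon(\psi)\ge\varepsilon$. Then*
$$\frac{c\,d}{\varepsilon^2\log d}\le n^*(\mathcal P)\le\frac{Cd}{\varepsilon^2}.$$
2. *For every profile $\psi$, with $\Delta=\Delta(\psi)$,*
$$\frac{c\,d}{\Delta\log d}\le n^*(\mathcal M_d(\psi))\le\frac{Cd}{\Delta}\log\frac{e\log d}{\Delta}.$$
3. *For $0<\Delta\le(\log d)^{-3}$, let $\mathcal P$ be the union of the $\mathcal M_d(\psi)$ with $\Delta(\psi)\ge\Delta$. Then*
$$\frac{c\,d}{\Delta}\log\frac1\Delta\le n^*(\mathcal P)\le\frac{Cd}{\Delta}\log\frac1\Delta .$$

The lower bound in assertion 1 uses the profile $2\varepsilon\operatorname{sign}(u-1/2)$, for which $\Delta=4\varepsilon^2$. The one in assertion 3 uses $\psi_\Delta$.

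**Remark 2** (Relative efficiency.) Assertion 1 gives a minimax answer, for linear scores, to the question left open in [10]. No test, whether based on kernels, graphs, permutations or classifiers, improves on the worst-case sample size of the score-based Wilcoxon test by more than a factor $C\log d$.

**Remark 3** (Estimating the optimal AUC.) An estimator of $\mathrm{AUC}^*$ yields a test by thresholding. Under (4), any such estimator therefore errs by at least $\varepsilon(\delta\psi)/2$ with probability at least $(1-1/\log d)/2$, either at $(F,F)$ or at some pair in $\mathcal P$.

## 5 Examples

**The binormal curve.** Consider the optimal ROC curve of two unit-variance Gaussian distributions whose means differ by $\mu\le1$. Then $\varepsilon\asymp\mu$ and $\Delta\asymp\mu^2$. If the populations are Gaussian on $\mathbb R^d$ with identity covariance, the minimax sample size is of order $\sqrt d/\mu^2$ [17]. Theorem 1 provides populations with exactly the same optimal ROC curve, also attained by a linear score, for which order $d/(\mu^2\log d)$ is necessary. The gain in the Gaussian case is thus a property of the pooled distribution.

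**Noisy halfspaces.** The pairs in Theorem 2 correspond to a halfspace whose labels are flipped with probability $(1-\delta)/2$. Under a known distribution on the cube, merely noticing that the labels depend on the features can require $d^{1-o(1)}/\delta^2$ examples.

The table summarizes these results, up to constants.

| Alternatives with a linear optimal ranking | Necessary | Sufficient |
|---|---|---|
| Gaussian, identity covariance [17] | $\sqrt d/\varepsilon^2$ | $\sqrt d/\varepsilon^2$ |
| Binormal ROC curve, arbitrary $F$ | $d/(\varepsilon^2\log d)$ | $d/\varepsilon^2$ |
| Noisy halfspace on $\{0,1\}^d$ | $d^{1-o(1)}/\varepsilon^2$ | $d/\varepsilon^2$ |
| Any curve, separation $\Delta\le(\log d)^{-3}$ | $d\log(1/\Delta)/\Delta$ | $d\log(1/\Delta)/\Delta$ |

## 6 Conclusion

When the only assumption is that the optimal ranking is linear, detecting a difference between two populations costs essentially as much as learning to rank them. This justifies testing by AUC maximization in the minimax sense.

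The rate is sharp under Hellinger separation. Under AUC separation a factor $\log d$ remains, and we do not know whether it can be removed. Logarithmic gains do occur in the related problem of detecting a path in a planar lattice [2, 8]. Our upper bounds concern sample size only, and we make no claim that the maximizations over $w$ can be carried out in polynomial time.

## Appendix - Proofs

### Proof of Proposition 1

The likelihood ratio with respect to $(F,F)$ is
$$L_\theta=\prod_i\big(1+\eta_\theta(X_i^+)\big)\prod_j\big(1-\eta_\theta(X_j^-)\big).$$
Writing $\mathbb E_0$ for expectation under $(F,F)$, we have $\mathbb E_0[L_\theta L_{\theta'}]=(1+\rho)^N$.

All the moments $\mathbb E\rho^k=\|\mathbb E\,\eta_\theta^{\otimes k}\|^2_{L^2(F^{\otimes k})}$ are nonnegative. Hence $\Phi$ is nondecreasing and convex on $[0,\infty)$. Comparing power series gives
$$\mathbb E(1+\rho)^N\le\Phi(z),\qquad \mathbb E[\rho(1+\rho)^N]\le\Delta\Phi'(z)\le\Delta\,\frac{\Phi(2z)-1}{z}.$$

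The total variation distance between the mixture and the null is $\frac12\mathbb E_0|\mathbb E_\theta L_\theta-1|\le\frac12\sqrt{\Phi(z)-1}$. This proves assertion 1.

By (1), the average of $\mathrm{AUC}(\hat s)-\frac12$ equals $\mathbb E_0\int g_{\hat s}\,\mathbb E_\theta[L_\theta\eta_\theta]\,dF$. Since $|g_{\hat s}|\le1$, the Cauchy-Schwarz inequality bounds this by $(\mathbb E[\rho(1+\rho)^N])^{1/2}$. This proves assertion 2. ∎

### Proof of Proposition 2

**Construction.** Fix a smooth function $\chi:\mathbb R^D\to[0,1]$ that equals $1$ on a neighborhood of $[0,1]^D$ and has compact support in $(-1,2)^D$. Put $h_\xi(y)=\langle\xi,y\rangle\chi(y)$.

Let $\xi_*$ and $\xi_{j,q}$, for $0\le j<J$ and $q\in\mathcal T\cap2^j\mathbb Z^D$, be independent and uniform on $[-1,1]^D$. For $t\in\mathbb R^D$, define
$$f(t)=\frac B2\|t\|^2+M\langle\xi_*,t\rangle+\frac1J\sum_{j=0}^{J-1}\sum_q4^j\,h_{\xi_{j,q}}\big(2^{-j}(t-q)\big).$$
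For each $j$, a point $t$ lies in the support of at most $3^D$ terms. The Hessian of the last expression, including its factor $1/J$, is therefore bounded by a constant depending only on $D$. Choose $B=B(D)$ so that $\nabla^2f\succeq(2+\sqrt D)I$ everywhere.

Let $\ell(t)$ be obtained by rounding each coordinate of $\nabla f(t)$ to the nearest integer. On $\mathcal T$, the gradient is bounded by $M$ times a constant depending only on $D$. Thus $\ell(\mathcal T)\subset\mathcal L$ if $A$ is large enough.

**Proof of (2).** For distinct $t,t'\in\mathcal T$ we have $\|t-t'\|\ge1$. Strong convexity gives
$$f(t)-f(t')-\langle\ell(t'),t-t'\rangle\ \ge\ \frac{2+\sqrt D}2\|t-t'\|^2-\frac{\sqrt D}2\|t-t'\|\ \ge\ 1 .$$
Adding the same inequality with $t$ and $t'$ exchanged yields $\langle\ell(t)-\ell(t'),t-t'\rangle\ge2$, so $\ell$ is injective. Set $a_{\ell(t')}=f(t')-\langle\ell(t'),t'\rangle$. The displayed inequality is then (2).

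**Proof of (3).** Fix distinct points $t_1,\dots,t_r\in\mathcal T$. A contact at $t_i$ requires $\nabla f(t_i)$ to lie in a given unit cube. Conditioning on all variables except $\xi_*$ shows that a contact at $t_1$ has probability at most $M^{-D}$.

For $i\ge2$, let $s_i=\min_{k<i}\|t_i-t_k\|_\infty$. We claim that, given contacts at $t_1,\dots,t_{i-1}$, a contact at $t_i$ has probability at most $(2J/s_i)^D$. This is trivial if $s_i=1$.

Otherwise, choose $j$ with $2^{j+1}\le s_i<2^{j+2}$, and choose $q$ with $t_i\in q+[0,2^j)^D$. The cube $q+2^j(-1,2)^D$ contains none of $t_1,\dots,t_{i-1}$, so the earlier contacts do not depend on $\xi_{j,q}$. On the other hand, $\nabla f(t_i)$ equals $(2^j/J)\,\xi_{j,q}$ plus a function of the other variables. Conditionally on those variables, a contact at $t_i$ has probability at most $(J/2^{j+1})^D\le(2J/s_i)^D$. This proves the claim.

Whatever $t_1,\dots,t_{i-1}$ are,
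$$\sum_{t_i}\Big(\frac{2J}{s_i}\Big)^D\le(i-1)(2J)^D\sum_{v\in\mathbb Z^D,\ 0<\|v\|_\infty<M}\|v\|_\infty^{-D}\le(i-1)\,C_DJ^{D+1},$$
where $C_D$ depends only on $D$. Summing successively over $t_r,\dots,t_1$, we obtain
$$\mathbb E[Z(Z-1)\cdots(Z-r+1)]\le(r-1)!\,(C_DJ^{D+1})^{r-1}.$$
Hence $\mathbb E(1+x)^Z\le1+x\sum_{r\ge1}(xC_DJ^{D+1})^{r-1}$. Taking $A\ge2C_D$ gives (3). ∎

### A latent model

Both lower bounds rest on the following construction. Let $\mathbb G$ be either the circle $\mathbb R/2\pi\mathbb Z$ or its subgroup $\{0,\pi\}$. Let $\omega$ be uniform on $\mathbb G$ and let $V$ be an independent random variable. Let $\pi_0(v,\omega)\in[-1,1]$ be a function such that
$$\mathbb E[\pi_0(V,\omega)\mid V]=0,\qquad \mathbb E\,\pi_0(V,\omega)^2=\Delta_0>0 .$$
Its autocorrelation $r(\varphi)=\Delta_0^{-1}\,\mathbb E[\pi_0(V,\omega)\pi_0(V,\omega+\varphi)]$ takes values in $[-1,1]$. It has mean zero when $\varphi$ is uniform on $\mathbb G$.

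A *latent point* is $(t,V,(\omega_l)_{l\in\mathcal L})$, with independent components, $t$ uniform on $\mathcal T$ and each $\omega_l$ uniform on $\mathbb G$. The *parameter* is $\theta=(\ell,a,(\varphi_l)_{l\in\mathcal L})$, where $(\ell,a)$ comes from Proposition 2 and the $\varphi_l$ are further independent uniform elements of $\mathbb G$. On the latent space, define
$$\eta_\theta=\pi_0\big(V,\ \omega_{\ell(t)}-\varphi_{\ell(t)}\big).$$

**Lemma 1** *Let $y\ge0$, and suppose that $\mathbb E\,e^{y\,r(\varphi)}\le1+x$ with $0\le x\le1/(AJ^{D+1})$. Then $\Phi(M^Dy)\le1+2x$. In particular,*
$$\Phi(M^Dy)\le1+2y^2\qquad\text{whenever }y^2\le\frac1{AJ^{D+1}}. \tag{5}$$

*Proof.* If $\ell(t)\ne\ell'(t)$, then given $t$ and $V$ the variables $\eta_\theta$ and $\eta_{\theta'}$ are independent and centered. Only contacts contribute to the overlap, so
$$\frac\rho{\Delta_0}=M^{-D}\sum_{t:\,\ell(t)=\ell'(t)}r\big(\varphi_{\ell(t)}-\varphi'_{\ell(t)}\big).$$
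Given $\ell$ and $\ell'$, the arguments of $r$ are independent and uniform, because $\ell$ is injective. Thus $\Phi(M^Dy)\le\mathbb E(1+x)^Z$, and (3) applies conditionally on $\ell'$.

For (5), use $\mathbb E\,e^{y\,r(\varphi)}\le\cosh y\le1+y^2$, which is valid for $y\le1$. ∎

### Proof of Theorem 1

Take $D=1$ and let $\mathbb G$ be the circle. Let $M=2^J$ be the largest power of two with $3|\mathcal L|\le d$. For $d\ge d_0$, we have $M\ge d/(18A)$ and $1\le J\le2\log d$.

**Step 1: representing the profile.** We use the classical decomposition of a centered law into centered two-point laws, see [20]. Choose $u_0$ such that $\psi\le0$ on $(0,u_0)$ and $\psi\ge0$ on $(u_0,1)$. The function $\Psi(u)=\int_u^1\psi$ is concave, vanishes at $0$ and $1$, and is maximal at $u_0$. Set $V=\Psi(U)$, with $U$ uniform.

For $0<v<\Psi(u_0)$, the equation $\Psi(u)=v$ has exactly one solution on each side of $u_0$. Let $\psi_-(v)$ and $\psi_+(v)$ be the values of $\psi$ at the left and right solutions. Set $\psi_\pm(\Psi(u_0))=0$. Then:

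- $\psi_+$ is nonnegative and nonincreasing;
- $\psi_-$ is nonpositive and nondecreasing;
- almost surely, $\psi(U)$ equals $\psi_+(V)$ if $U>u_0$ and $\psi_-(V)$ otherwise.

For every continuous $h$ we have $\int\psi\,h(\Psi)=-\int\Psi'h(\Psi)=0$. Therefore $\mathbb E[\psi(U)\mid V]=0$.

Let $p(v)=\mathbb P\{U>u_0\mid V=v\}$ and define
$$\pi_0(v,\omega)=\begin{cases}\psi_+(v)&\text{if }\cos\omega>\cos(\pi p(v)),\\ \psi_-(v)&\text{otherwise.}\end{cases}$$
The first case has probability $p(v)$. Hence $(V,\pi_0(V,\omega))$ is distributed as $(V,\psi(U))$. The latent model applies with $\Delta_0=\Delta(\psi)$, and each $\eta_\theta$ is distributed as $\psi(U)$.

**Step 2: linear scores.** For an integer $\Lambda\ge1$, map the latent point to the vector whose block of index $l\in\mathcal L$ is
$$e^{\Lambda lt-\Lambda^2V}\big(\cos\omega_l,\ \sin\omega_l,\ -\cos(\pi p(V))\big).$$
Pad it with zeros to dimension $d$ and add $e^{-\Lambda^3}\zeta$, where $\zeta$ is an independent standard Gaussian vector that we include in the latent point. Call the result $X^\Lambda$ and its law $F^\Lambda$. This law has a positive density and does not depend on $\theta$.

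Let $w_\theta^\Lambda$ have block $e^{\Lambda a_l}(\cos\varphi_l,\sin\varphi_l,1)$ for $l\in\ell(\mathcal T)$, and zeros elsewhere. Fix $\theta$ and put $S^\Lambda=\langle w_\theta^\Lambda,X^\Lambda\rangle$. By (2), as $\Lambda\to\infty$,
$$S^\Lambda=e^{\Lambda(a_{\ell(t)}+\ell(t)t)-\Lambda^2V}\Big(\cos(\omega_{\ell(t)}-\varphi_{\ell(t)})-\cos(\pi p(V))+o(1)\Big). \tag{6}$$
The limit of the bracket is almost surely nonzero.

Let $\Gamma_\theta^\Lambda$ be the distribution function of $S^\Lambda$, which is continuous, and define
$$\eta_\theta^\Lambda(x)=\psi\big(\Gamma_\theta^\Lambda(\langle w_\theta^\Lambda,x\rangle)\big).$$
For every $\Lambda$ and every $\delta\in(0,1]$, the pair $(1\pm\delta\eta^\Lambda_\theta)F^\Lambda$ belongs to $\mathcal M_d(\delta\psi)$ and has pooled distribution $F^\Lambda$.

**Step 3: convergence to the latent model.** We show that $\eta_\theta^\Lambda(X^\Lambda)\to\eta_\theta$ in $L^2$ for each fixed $\theta$. Write $E=\eta_\theta$, and use tildes for an independent copy of the latent point.

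Almost surely on $\{\tilde E<E\}$, we have $\tilde S^\Lambda<S^\Lambda$ for all large $\Lambda$. To see this, consider the limiting brackets in (6).

- If their signs differ, the one belonging to $E$ is positive, since $\psi_-\le0\le\psi_+$.
- If both are positive, then $\psi_+(\tilde V)<\psi_+(V)$. Hence $\tilde V>V$ and $\tilde S^\Lambda/S^\Lambda\to0$.
- If both are negative, then $\psi_-(\tilde V)<\psi_-(V)$. Hence $\tilde V<V$ and $S^\Lambda/\tilde S^\Lambda\to0$.

Let $R^\Lambda=\Gamma_\theta^\Lambda(S^\Lambda)$, which is uniform on $(0,1)$. Fix $y$ and put $u_y=\mathbb P\{E\le y\}$. By Fatou's lemma, $\liminf R^\Lambda\ge u_y$ almost surely on $\{E>y\}$. For every $\tau>0$,
$$\mathbb P\{E>y,\ R^\Lambda\le u_y\}\le\mathbb P\{E>y,\ R^\Lambda<u_y-\tau\}+\tau ,$$
so the left-hand side tends to zero. Since $\psi(u)>y$ for $u>u_y$, it follows that
$$\mathbb P\{\psi(R^\Lambda)\le y<E\}\to0 .$$
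Integrating over $y\in[-1,1]$ gives $\mathbb E(E-\psi(R^\Lambda))_+\to0$. The two variables are bounded and have the same mean, so $\psi(R^\Lambda)\to E$ in $L^2$.

The overlaps therefore converge for every pair $(\theta,\theta')$. Let $\Phi^\Lambda$ be the function $\Phi$ associated with $(\eta_\theta^\Lambda)$ and $F^\Lambda$. By dominated convergence, $\Phi^\Lambda(z)\to\Phi(z)$ for every $z$.

**Step 4: the general bound.** Let $z=cd/\log d$ and $y=2z/M\le36Ac/\log d$. For a sufficiently small $c\le1$, we have $y^2\le1/(AJ^2)$ and $3y^2\le c/\log^2d$. By (5) and Step 3, we can fix $\Lambda$, independently of $\delta$, such that
$$\Phi^\Lambda(2z)-1\le3y^2\le\frac c{\log^2d}.$$
Take $F=F^\Lambda$ and apply Proposition 1 to the family $(\delta\eta_\theta^\Lambda)$. Under (4), the average power is at most $\alpha+1/\log d$, and the average AUC is at most $\frac12+\sqrt{\Delta/d}$. In each case some $\theta$ gives a value no larger than the average. This proves assertions 1 and 2.

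**Step 5: the profile $\psi_b$.** Here $p(v)$ is constant, equal to $p=b/(1+b)$. For $\omega\in(-\pi,\pi]$,
$$\pi_0(v,\omega)=(1+b)\big(\mathbb I\{|\omega|<\pi p\}-p\big).$$
Thus $r(\varphi)\le0$ unless two arcs of length $2\pi p$, shifted by $\varphi$, intersect. This has probability at most $2p\le 2b$, so $\mathbb E\,e^{y\,r(\varphi)}\le1+2be^y$.

Take $y=\frac14\log(1/b)$ and $x=2b^{3/4}$. For $d\ge d_0$ we have $x\le2(\log d)^{-9/4}\le1/(AJ^2)$. Lemma 1 and Step 3 give
$$\Phi^\Lambda(My)\le1+5(\log d)^{-9/4}$$
for all large $\Lambda$, so one $\Lambda$ serves for both Step 4 and this step. Since $My\ge d\log(1/b)/(72A)$, Proposition 1 yields the last assertion. ∎

### Proof of Theorem 2

Choose $D$ with $D/(D+2)>1-\gamma$. Use the latent model with $\mathbb G=\{0,\pi\}$, $V$ constant and $\pi_0(v,\omega)=\cos\omega$.

Index the features by triples $(l,k,\omega)$, where $l\in\mathcal L$, $\omega\in\mathbb G$ and $k$ is an integer with $|k|\le DAM^2$. Set
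$$X_{l,k,\omega}=\mathbb I\{\langle l,t\rangle=k,\ \omega_l=\omega\}.$$
There are at most $C'_DM^{D+2}$ features. Let $M$ be the largest power of two for which this bound is at most $d$. Pad $X$ with zeros and let $F$ be its law.

Set $w_{l,k,\omega}=\cos(\omega-\varphi_l)\,M^{D(a_l+k)}$ for $l\in\ell(\mathcal T)$, and zero otherwise. Then
$$\langle w,X\rangle=\sum_{l\in\ell(\mathcal T)}\cos(\omega_l-\varphi_l)\,M^{D(a_l+\langle l,t\rangle)} .$$
By (2), each of the $M^D-1$ terms with $l\ne\ell(t)$ is at most $M^{-D}$ times the term $l=\ell(t)$ in absolute value. Hence $\operatorname{sign}\langle w,X\rangle=\eta_\theta$ exactly.

Put $z=d^{1-\gamma}$ and $y=z/M^D$. Since $M^D\ge c_Dd^{D/(D+2)}$, the quantity $y$ is at most a negative power of $d$ for large $d$, while $J\le2\log d$. For $d\ge d_1(\gamma)$, (5) therefore gives $\Phi(z)\le1+1/\log^2d$. Apply Proposition 1 to $(\delta\eta_\theta)$. ∎

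### Proof of Theorem 3

**The score-based Wilcoxon test.** Under $\mathcal H_0$, given $\hat s$, the held-out ranks are uniformly distributed. The test thus has level $\alpha$.

Let $k=\lfloor n/2\rfloor$ and $\varepsilon=\varepsilon(\psi)$. Let $W$ be the largest deviation, over linear scores, between the training AUC and the true AUC. The training AUC is the average, over cyclic shifts $j$, of
$$\frac1{2k}\sum_{i=1}^k\Big(\mathbb I\{\langle w,X_i^+-X_{i+j}^-\rangle>0\}+\mathbb I\{\langle w,X_i^+-X_{i+j}^-\rangle\ge0\}\Big),$$
with indices taken modulo $k$. For each $j$ the summands are i.i.d.

For a class of sets of VC dimension at most $d+1$, the expected uniform deviation of empirical frequencies from $k$ observations is at most $C\sqrt{d/k}$ [21, Theorem 8.3.23]. Hence $\mathbb EW\le C\sqrt{d/k}$. If $k\varepsilon^2/d$ is large enough, Markov's inequality gives $W\le\varepsilon/4$ with probability at least $0.975$. On that event, $\mathrm{AUC}(\hat s)\ge\frac12+\frac\varepsilon2$.

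Given $\hat s$, the held-out Mann-Whitney statistic deviates from $\mathrm{AUC}(\hat s)$ by at least $y$, in a given direction, with probability at most $e^{-2ky^2}$ [16, Section 5b]. For $k\varepsilon^2$ large enough, its critical value is therefore at most $\frac12+\frac\varepsilon4$. On the event above, the conditional type II error is at most $e^{-k\varepsilon^2/8}\le0.025$.

**The dyadic rank test: level.** The pairs $(X_i,Y_i)$ are i.i.d. with $\mathbb E[Y_i\mid X_i]=\eta(X_i)$. We have $Q(w)=\|P_wY\|^2$, where $P_w$ is the orthogonal projection of rank $K$ onto the vectors that are constant on the blocks of ranks.

We first count these projections. By Sauer's lemma, $q\ge p$ linear forms on $\mathbb R^p$ have at most $(eq/p)^p$ strict sign patterns.

- If $K\le d+1$, apply this to the $nK$ forms $(w,\tau)\mapsto\langle w,X_i\rangle-\tau_k$ on $\mathbb R^{d+1+K}$, where the $\tau_k$ are thresholds separating the blocks.
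- If $K>d+1$, apply it to the forms $w\mapsto\langle w,X_i-X_j\rangle$. This gives at most $n^{2(d+1)}$ orderings.

In both cases there are at most $(enK/d)^{2(d+1)}$ projections.

Under $\mathcal H_0$, the signs $Y_i$ are independent of the $X_i$. Let $g$ be an independent standard Gaussian vector. For a fixed projection $P$ of rank $K$,
$$\mathbb E\,e^{\|PY\|^2/4}=\mathbb E\,e^{\langle Pg,Y\rangle/\sqrt2}\le\mathbb E\,e^{\|Pg\|^2/4}=2^{K/2}.$$
Markov's inequality and a union bound show that the level is at most $\alpha$.

**The dyadic rank test: power.** Let $h=(\eta(X_i))_{i\le n}$. Take the optimal direction and give the appended coordinate a sufficiently small positive weight. This produces a vector $w$ without ties, along whose ranking $h$ is nonincreasing.

Let $\bar h_k$ be the mean of $h$ on block $k$. Block $0$ is a single point. Every entry in block $k+1$ is at most $\bar h_k$, and $|I_{k+1}|\le2|I_k|$. Therefore
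$$\sum_i(h_i)_+^2\le\bar h_0^2+2\sum_k|I_k|\bar h_k^2\le3\|P_wh\|^2 .$$
The same argument with $-w$ controls the negative parts. So one of the two projections, call it $P$, satisfies $\|Ph\|^2\ge\|h\|^2/6$.

This projection depends only on the $X_i$, so $\mathbb E\|P(Y-h)\|^2\le K$. Moreover, $\|h\|^2$ has mean $n\Delta$ and variance at most $n\Delta$. With probability at least $1-4/(n\Delta)-1/40$, we thus have
$$\max_w\sqrt{Q(w)}\ \ge\ \sqrt{n\Delta/12}-\sqrt{40K}.$$
Since $K\le Cd\log(en/d)$, the power is at least $0.95$ whenever $n\Delta\ge Cd\log(enK/d)$.

Finally, write $L=\log(e\Delta^{-1}\log d)$ and $n=\lambda dL/\Delta$ with $\lambda\ge1$. Then $\log(enK/d)\le C(L+\log\lambda)$. The condition therefore holds once $\lambda$ exceeds an absolute constant. ∎

## References

[1] S. Agarwal, T. Graepel, R. Herbrich, S. Har-Peled, and D. Roth. Generalization bounds for the area under the ROC curve. *J. Mach. Learn. Res.*, 6:393–425, 2005.

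[2] E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.*, 36(4), 2008.

[3] Z. Bai and H. Saranadasa. Effect of high dimension: by an example of a two sample problem. *Statistica Sinica*, 6, 1996.

[4] M.-F. Balcan, E. Blais, A. Blum, and L. Yang. Active property testing. In *Proceedings of FOCS*, 2012.

[5] I. Benjamini, R. Pemantle, and Y. Peres. Unpredictable paths and percolation. *Ann. Probab.*, 26(3), 1998.

[6] E. Blais, R. Ferreira Pinto Jr., and N. Harms. VC dimension and distribution-free sample-based testing. In *Proceedings of STOC*, 2021.

[7] M. Bun, R. Desai, and R. Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645, 2026.

[8] S. Chatterjee and O. Zeitouni. Thresholds for detecting an anomalous path from noisy environments. *Ann. Appl. Probab.*, 28(5), 2018.

[9] X. Chen, R. Ferreira Pinto Jr., N. Harms, S. Patel, and R. A. Servedio. Distribution-free halfspace testing with samples. arXiv:2608.11346, 2026.

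[10] S. Clémençon, M. Depecker, and N. Vayatis. AUC optimization and the two-sample problem. In *Advances in Neural Information Processing Systems 22*, 2009.

[11] S. Clémençon, M. Limnios, and N. Vayatis. A bipartite ranking approach to the two-sample problem. arXiv:2302.03592, 2023.

[12] I. Diakonikolas, D. M. Kane, and V. Nikishkin. Optimal algorithms and lower bounds for testing closeness of structured distributions. In *Proceedings of FOCS*, 2015.

[13] P. R. Gerber, Y. Han, and Y. Polyanskiy. Minimax optimal testing by classification. In *Proceedings of COLT*, 2023.

[14] A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *J. Mach. Learn. Res.*, 13, 2012.

[15] O. Häggström and E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\varepsilon$ dimensions. *Ann. Probab.*, 26(3), 1998.

[16] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

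[17] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[18] I. Kim, A. Ramdas, A. Singh, and L. Wasserman. Classification accuracy as a proxy for two-sample testing. *Ann. Statist.*, 49(1), 2021.

[19] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. In *Advances in Neural Information Processing Systems 31*, 2018.

[20] I. Pinelis. Optimal two-value zero-mean disintegration of zero-mean random variables. *Electron. J. Probab.*, 14, 2009.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] O. Viro. Dequantization of real algebraic geometry on logarithmic paper. In *European Congress of Mathematics (Barcelona, 2000)*, Vol. I. Birkhäuser, 2001.
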